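# A 4/3-Norm Law for the Value of Link Forecasts in Flexible Federated Uploading over I.I.D. Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federated learning client can shorten its uploads by varying its training time within a window and using link forecasts to choose when to transmit. We determine how much any such strategy can save. We consider i.i.d. link throughput with mean 1, variance $\sigma^2$ and finite fourth moment, in the limit where the window width $w$, the model size $m$ and the training time grow proportionally. Let $r(u)$ be the correlation between the throughput and its best forecast made $u$ upload durations ahead, and let $F=(\int_1^{m/w}r(u)^{4/3}\,du/u)^{3/4}$. If the mean training time lies at relative position $p$ in the window, the optimal saving per upload is $(\kappa\sqrt{p(1-p)}+o(1))\,\sigma\sqrt w\,F$ as $F\to\infty$, for a universal constant $\kappa>0$. The converse covers every causal policy, and a multiscale policy attains it. In this limit, forecasts that reach one upload ahead save $O(\sigma\sqrt w)$, and longer forecasts can improve on this by an unbounded factor as $m/w$ grows.

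**Index Terms**—Asynchronous federated learning, flexible training and uploading, link prediction, fundamental limits, Gaussian processes

## 1 Introduction

In asynchronous federated learning (FL), a client alternates between training a model and uploading it [2]. Since no other client waits for it, it can adapt this cycle to its wireless link. Wu, Boban and Dressler [1] let the local training length vary between two thresholds and trigger the upload from a throughput forecast. They report transmission times that are 13% shorter on average.

Their forecasts reach about one upload ahead, and their rule optimizes one upload at a time. However, a change in one training period shifts all later uploads. Over $n$ rounds, a window of width $w$ can move an upload by $nw$ slots. Using this freedom requires early decisions, which must rely on distant and less accurate forecasts.

In this paper, we determine the resulting trade-off to leading order, for i.i.d. links in a diffusion limit. Within this setting, the contributions are as follows:

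1) We prove a lower bound on the mean transmission time of every causal policy. It depends on the forecaster through one number $F$, the $L^{4/3}$ norm of the forecast correlation over logarithmic lead time.
2) We construct a policy that attains this bound, including its leading constant, as $F\to\infty$.
3) We show that the saving available with the horizon of [1] can be improved by an unbounded factor as $m/w\to\infty$. For correlations decaying like $(\ln u)^{-\gamma}$, this happens exactly when $\gamma\le3/4$.

Section 2 reviews related work, and Section 3 defines the system. Section 4 states and proves the main theorem. Section 5 applies it to specific forecasters, and Section 6 concludes. The appendices prove the auxiliary lemmas and the diffusion approximation.

## 2 Related Work

### 2.1 Flexible Training and Link Prediction

The analysis in [1] concerns the convergence of learning, while the reduction in transmission time is measured experimentally. Xiao et al. [3] treat the number of local epochs as an optimal stopping problem and leave communication delay outside their model. Zhou et al. [4] optimize the server's cut-off time and radio allocation. We know of no earlier converse or growth law for the time saved by a flexible window.

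We represent successive forecasts as a martingale, following Heath and Jackson [5]. The value of future information has also been studied in queueing [6] and online convex optimization [7].

### 2.2 Curves in a Brownian Potential

The exponent $3/4$ originates in the matching theorems of Shor [8] and Leighton and Shor [9]; see also Talagrand [10] and Ding and Wirth [11]. Refining a curve from coarse to fine scales is an idea from this literature.

The closest mathematical work is by Otto, Palmieri and Wagner [12]. They obtain the leading-order maximum of a Brownian potential over curves of bounded Dirichlet energy, and we use their theorem as an input. Later work quantifies this limit [13] and treats isoperimetric [14] and matching [15] problems.

In these extremal problems the curve is chosen with the whole environment known. Our client must commit to its curve while the environment is gradually revealed. An offline bound for the true link ignores forecast quality, and adding offline bounds for the separate forecast updates can lose an unbounded factor. Our converse instead recenters each update at a position fixed before that update arrives, and then compares all updates jointly.

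TABLE 1: Main notation

| Notation | Definition |
|---|---|
| $c_t,\ \sigma^2$ | throughput in slot $t$ and its variance |
| $m,\ U(s)$ | model size; duration of an upload started after slot $s$ |
| $[a,a+w]$ | admissible training lengths |
| $\rho,\ \theta$ | ratios $m/w$ and, up to rounding, $a/m$ |
| $p,\ \varphi(p)$ | mean position in the window; $\sqrt{p(1-p)}$ |
| $r(u),\ F$ | forecast correlation at lead $um$; its norm (1) |

## 3 System Model

### 3.1 Link and Forecasts

The link carries $c_t\ge0$ units of data in slot $t=1,2,\dots$, with the unit chosen so that $\mathbb Ec_t=1$. Slot $t$ has signals $\xi_t^1,\dots,\xi_t^M$, which are real random vectors, and $\xi_t^M=c_t$. Their leads are $\infty\ge u_1>\dots>u_M=0$. The client receives $\xi_t^i$ at time $\max\{0,t-\lfloor u_im\rfloor\}$.

The best forecasts are $\hat c_t^i=\mathbb E[c_t\mid\xi_t^1,\dots,\xi_t^i]$, with $\hat c_t^0=1$. Update $i$ explains the share $q_i=\operatorname{Var}(\hat c_t^i-\hat c_t^{i-1})/\sigma^2$ of the variance, and these shares sum to 1. Define

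$$r(u)=\Big(\sum_{i:\,u_i\ge u}q_i\Big)^{1/2},\qquad F=\Big(\int_1^{\rho}r(u)^{4/3}\,\frac{du}{u}\Big)^{3/4}.\tag{1}$$

### 3.2 Client

As in [1], the client does not train while it uploads, and downloads take no time. We take the computation speed to be constant. In round $j$, the client trains for $x_j\in\{a,\dots,a+w\}$ slots. It starts uploading at $s_j=f_{j-1}+x_j$ and finishes at $f_j=s_j+U(s_j)$, where $f_0=0$ and

$$U(s)=\min\{n\ge1:c_{s+1}+\dots+c_{s+n}\ge m\}.$$

A *policy* is any rule under which each $s_j$ is a stopping time with respect to the received signals and private randomness.

### 3.3 Objective

On an i.i.d. link, a fixed training length gives the mean upload time $\bar U=\mathbb EU(0)$. Over $J$ rounds, the *saving* and the *load* of a policy are

$$S_J=\bar U-\frac1J\,\mathbb E\sum_{j\le J}U(s_j),\qquad P_J=\frac1J\,\mathbb E\sum_{j\le J}\frac{x_j-a}{w}.$$

We compare policies of equal load, so they perform the same mean amount of training per upload.

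## 4 Schedule Design and Analysis of the Saving

### 4.1 Assumptions and Main Result

**Assumption 4.1.** The tuples $(\xi_t^1,\dots,\xi_t^M)$ are i.i.d. over $t$, with $\sigma>0$ and $\mathbb Ec_t^4<\infty$.

**Assumption 4.2.** We have $m=\rho w$ and $a=\lceil\theta m\rceil$, where $\rho\ge2$ and $\theta>0$. These ratios, the signal law and the leads $u_i$ stay fixed as $w\to\infty$.

A family of policies, one for each $w$, *has load $p$* if $\lim_w\limsup_J|P_J-p|=0$. Let $\alpha>0$ be the universal constant of [12], recalled in (3), and put $\kappa=2(4\alpha/3)^{3/4}$.

**Theorem 4.1.** For all $\theta,\varepsilon>0$ there is $C=C(\theta,\varepsilon)$ such that the following holds under Assumptions 4.1 and 4.2, for every link, forecaster, ratio $\rho$ and $p\in[0,1]$.

(a) Every family of policies with load $p$ satisfies
$$\limsup_{w\to\infty}\limsup_{J\to\infty}\frac{S_J}{\sigma\sqrt w}\le(\kappa\varphi(p)+\varepsilon)F+C.$$

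(b) Some family of policies with load $p$ satisfies
$$\liminf_{w\to\infty}\liminf_{J\to\infty}\frac{S_J}{\sigma\sqrt w}\ge(\kappa\varphi(p)-\varepsilon)F-C.$$

### 4.2 Motivation and Brownian Model

The following heuristic explains (1) and is not used in the proof. Tilting the training length by $\eta_kw$ over about $2^k$ rounds saves order $r(2^k)\sigma\sqrt{\eta_kw}$ per round. Tilts at different scales share one window, which imposes $\sum_k\eta_k^2=O(1)$. Under this constraint, the maximum of $\sum_kr(2^k)\sqrt{\eta_k}$ has order $(\sum_kr(2^k)^{4/3})^{3/4}$.

We carry out the proof in a *Brownian model*, where one time unit represents $w$ slots. Let $\rho\ge1$ and $\Lambda/\rho\in[1+\theta/2,1+2\theta]$. Take independent standard Brownian motions $B^i$, called components, with shares $q_i$ and leads $d_i\in[0,\infty]$. The filtration $\mathcal G_t$ contains each $B^i$ up to time $t+d_i$, and all later increments are jointly independent of $\mathcal G_t$. Define $r$ and $F$ by (1) with $u_i=d_i/\rho$, and set

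$$Z^i(t)=B^i(t+\rho)-B^i(t),\qquad Z=\sum_i\sqrt{q_i}\,Z^i.$$

A *schedule* consists of stopping times $t_j$ with $t_0=0$ and $t_j-t_{j-1}\in[\Lambda,\Lambda+1]$. Its *phase* $y_j=t_j-j\Lambda$ has increments in $[0,1]$. Its mean reward is $\bar Z_J=J^{-1}\mathbb E\sum_{j=1}^JZ(t_j)$.

**Proposition 4.2.** For all $\theta,\varepsilon>0$ there is $C=C(\theta,\varepsilon)$ such that:

(a) Every schedule satisfies $\bar Z_J\le(\kappa\varphi(\mathbb Ey_J/J)+\varepsilon)F+C+o(1)$ as $J\to\infty$.

(b) For every $p\in[0,1]$, some schedule has $|y_J-pJ|$ uniformly bounded and $\liminf_J\bar Z_J\ge(\kappa\varphi(p)-\varepsilon)F-C$. It observes only components with $d_i>0$.

Appendix B derives Theorem 4.1 from this proposition.

### 4.3 Estimates for a Single Scale

We use two standard Gaussian facts.

* **Sudakov–Fernique inequality** [16]. If Gaussian processes $X,Y$ have equal mean functions and $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
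* **Concentration** [17]. An $L$-Lipschitz function of standard Gaussian noise is sub-Gaussian about its mean, with variance proxy $L^2$. This covers the supremum of a Gaussian process whose variances are at most $L^2$.

Let $R\ge2$ be a power of two. Let $\mathcal P$ consist of the continuous functions on $[0,1]$ that vanish at both ends and are linear between multiples of $1/R$. For $v\in\mathcal P$ and a multiple $\ell$ of $R$, write

$$D(v)=\int_0^1v'^2,\qquad\|v\|_\ell=\frac1\ell\sum_{j=1}^{\ell}|v(j/\ell)|,\qquad W_\ell(v)=\frac1{\sqrt\ell}\sum_{j=1}^{\ell}\beta_j(v(j/\ell)),$$

where the $\beta_j$ are independent two-sided Brownian motions. Then

$$\mathbb E(W_\ell(v)-W_\ell(\tilde v))^2=\|v-\tilde v\|_\ell,\qquad\|v\|_\ell\le\|v\|_R\le\sup|v|\le D(v)^{1/2}.\tag{2}$$

The first inequality holds because $|v|$ lies below its linear interpolant on the multiples of $1/R$. We also have $|v'|\le\sqrt{RD(v)}$.

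Put $b_R=\mathbb E\sup_{D(v)\le1}W_R(v)$. By [12, Theorem 2, Eq. (33)], the expected supremum over $D(v)/2\le1$ is asymptotic to $4(\alpha/3)^{3/4}(\ln R)^{3/4}$, with $\alpha\in(0,\infty)$. Brownian scaling gives

$$2^{3/4}\,b_R/(\ln R)^{3/4}\longrightarrow\kappa\qquad(R\to\infty).\tag{3}$$

Call $(p,v)$ *feasible* if $p+v'\in[0,1]$ everywhere, and define $\Delta(p,v)=\varphi(p)-\int_0^1\varphi(p+v')$. Concavity gives $\Delta\ge0$. The next three lemmas are proved in Appendix A.

**Lemma 4.3.** For feasible $(p,v)$ with $0<p<1$, put $z=v'/\varphi(p)^2$. Then
$$\Delta(p,v)\ge\varphi(p)\int_0^1\frac{z^2}{8+4|z|}.$$
If $|z|\le\delta<1$, then also $\Delta(p,v)\le\frac{\varphi(p)}{8(1-\delta)}\int_0^1z^2$.

**Lemma 4.4.** There is a set $V\subset\{v\in\mathcal P:D(v)\le1\}$ with $|V|\le(3R^2)^{R-1}$ such that $\mathbb E\max_VW_\ell\ge b_R-C_0$ for every multiple $\ell$ of $R$. The constant $C_0$ is absolute.

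**Lemma 4.5.** Let $0<\delta\le1/2$, $0<\eta\le\delta^3/\sqrt R$ and $\bar b=b_R+1$. Then
$$\mathbb E\sup_{(p,v)\text{ feasible}}\Big[\eta^{-1/2}W_R(v)-2\bar b\,\eta^{-2}\Delta(p,v)-\tfrac34\bar b\,\varphi(p)\Big]\le3\delta\bar b+C_\delta,$$
where $C_\delta$ depends only on $\delta$.

For both parts of Proposition 4.2, we choose $\delta$ small and then $R$ large, depending only on $\varepsilon$. Set $\tau_0=2R\delta^{-6}$. In the rest of this section, $O(\cdot)$ may depend on $\theta,\delta,R$ only.

Let $N=R^K$ be the largest power of $R$ with $3N\le\min\{\rho,\Lambda-\rho\}$, so that $\Lambda=O(N)$. If no such power exists, then $\Lambda$ and $F$ are $O(1)$. In that case $y_j=pj$ proves (b). Part (a) follows from $\bar Z_J\le(\Lambda+2)\,\mathbb E\sup_{[0,1]}|Z|$, which holds because the $t_j$ lie in distinct unit intervals.

A *$k$-block* is a set $I=\{j_I+1,\dots,j_I+\ell\}$, where $\ell=R^k$ divides $j_I$. Its slope is $p_I=(y_{j_I+\ell}-y_{j_I})/\ell$. A $K$-block is called a *frame*.

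### 4.4 Proof of Achievability

Define
$$r_k=r(3R^k\Lambda/\rho),\qquad\tau_k=\tau_0+\sum_{l=1}^kr_l^{4/3},\qquad\eta_k^2=2(1-\delta)\,r_k^{4/3}/\tau_k.$$
Since $r$ is nonincreasing, $r\le1$ and $N\le\rho=O(N)$, comparison with the integral gives

$$\tau_K=F^{4/3}/\ln R+O(1).\tag{4}$$

Let $\hat Z_k$ be the sum of $\sqrt{q_i}Z^i$ over the components with $d_i\ge3R^k\Lambda$.

> **Algorithm 1** Multiscale Upload Planning
>
> **Initialization:** set the provisional phase to $y_j=pj$.
>
> **At each time $t_n$**, for $k=K,\dots,1$ such that $\ell=R^k$ divides $n$:
> 1. Let $I$ be the $k$-block with $j_I=n$.
> 2. For $v\in V$ and $j\in I$, put $y_j^v=y_j+\ell\,\eta_k\,\varphi(p_I)^2\,v((j-n)/\ell)$.
> 3. Replace $y$ on $I$ by the candidate that maximizes $\sum_{j\in I}\hat Z_k(j\Lambda+y_j^v)$.
>
> **Then** set $t_{n+1}=(n+1)\Lambda+y_{n+1}$.

Each refinement keeps the endpoints of its block, so $|y_J-pJ|\le N$. It changes the slope $p_I$ to $p_I+p_I(1-p_I)\eta_kv'$, which lies in $[0,1]$ because $|\eta_kv'|\le\delta$. It uses the link at most $\ell(\Lambda+1)+\rho\le3\ell\Lambda$ ahead. Hence Algorithm 1 defines a schedule.

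All frames have the same reward distribution, so consider the first. Let $h_k$ be the path after all refinements at levels above $k$. Thus $h_K$ is straight and $h_0$ is the final phase. Let $A(h_k)$ be the average of $\varphi(p_I)$ over the $k$-blocks. By Lemma 4.3,

$$A(h_{k-1})\ge\Big(1-\frac{r_k^{4/3}}{4\tau_k}\Big)A(h_k)\ge\Big(\frac{\tau_{k-1}}{\tau_k}\Big)^{1/4}A(h_k).$$

Therefore

$$A(h_k)\ge\varphi(p)\,(\tau_k/\tau_K)^{1/4}.\tag{5}$$

Both $h_k$ and $h_{k-1}$ depend only on components included in $\hat Z_k$. The other components thus contribute zero to the expected gain at level $k$. Moreover, the processes $Z^i(j\Lambda+y)-Z^i(j\Lambda)$, for $y\in[0,N]$, use disjoint Brownian increments. They are independent Brownian motions of variance $2y$.

Fix a possible value $h$ of $h_k$. Let $\Gamma(h)$ be the gain in $\hat Z_k$ per round from optimally refining all its $k$-blocks. Brownian scaling and Lemma 4.4 give
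$$\mathbb E\Gamma(h)\ge r_k\sqrt{2\eta_k}\,(b_R-C_0)\,A(h).$$
By (2) and concentration, $\Gamma(h)$ has variance proxy at most $2r_k^2\eta_k\ell/N$.

The actual path $h_k$ depends on $\hat Z_k$, but it belongs to a deterministic finite set $H_k$. There are at most $N/(\ell(R-1))$ blocks above level $k$, so $\ln|H_k|\le(N/\ell)\ln(3R^2)$. The sub-Gaussian maximal inequality gives

$$\mathbb E\max_{h\in H_k}\big(\mathbb E\Gamma(h)-\Gamma(h)\big)\le2r_k\sqrt{\eta_k\ln(3R^2)}.\tag{6}$$

The straight path has mean reward zero. Also $r_k\sqrt{\eta_k}=(2(1-\delta))^{1/4}r_k^{4/3}\tau_k^{-1/4}$, and these terms sum to at most $2\tau_K^{3/4}$. Take $R$ large enough that $b_R\ge C_0$. Summing over $k$ with (5) and (6) yields

$$\liminf_J\bar Z_J\ge2^{3/4}(1-\delta)^{1/4}(b_R-C_0)\,\varphi(p)\,(\tau_K^{3/4}-\tau_0^{3/4})-4\sqrt{\ln(3R^2)}\;\tau_K^{3/4}.$$

Since $\sqrt{\ln(3R^2)}=o((\ln R)^{3/4})$, equations (3) and (4) give Proposition 4.2(b). ∎

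### 4.5 Proof of the Converse

**Step 1: Grouping the forecasts.** Assign component $i$ to the smallest group $k\in\{0,\dots,K\}$ with $d_i\le R^k\Lambda$. Assign all remaining components to group $K+1$, and reveal that group entirely at time zero. The unrevealed increments of the other groups remain independent of the enlarged filtration.

Let $Q_k$ be the total share of group $k$, and let $Z_k$ be its part of $Z$. In this subsection, put $r_k^2=\sum_{l\ge k}Q_l$. For $k\ge1$ we have $r_k\le r(R^{k-1})$, so

$$\Theta:=\sum_{k=0}^{K+1}r_k^{4/3}\le2+F^{4/3}/\ln R.\tag{7}$$

Monotonicity gives $r_k\le\min\{1,(\Theta/(k+1))^{3/4}\}$. Applying Cauchy–Schwarz on each range $2^n\le k+1<2^{n+1}$ gives the first of the following bounds, and $Q_{K+1}\le r_{K+1}^{4/3}$ gives the second:

$$\sum_k\sqrt{Q_k}\le\sum_{n\ge0}2^{n/2}\min\{1,(2^{-n}\Theta)^{3/4}\}=O(\sqrt\Theta),\qquad(K+2)Q_{K+1}\le\Theta.\tag{8}$$

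**Step 2: Causal recentering.** Consider a frame $\{j_0+1,\dots,j_0+N\}$ with $j_0\ge N$. For $k\le K$ and $j$ in a $k$-block $I$ of this frame, set
$$\pi_k(j)=j_I-R^k,\qquad\bar t_{j,k}=j\Lambda+y_{\pi_k(j)}.$$
We have $\bar t_{j,k}=t_{\pi_k(j)}+(j-\pi_k(j))\Lambda$ with $j-\pi_k(j)>R^k$. Hence, for each lead $d$ in group $k$, the time $\bar t_{j,k}-d$ is a stopping time no earlier than $t_{j_0-N}$. In particular, $\mathbb EZ_k(\bar t_{j,k})=0$. Omitting groups with $Q_k=0$, define

$$\beta_{j,k}(z)=\frac{Z_k(\bar t_{j,k}+z)-Z_k(\bar t_{j,k})}{\sqrt{2Q_k}},\qquad0\le z\le2R^k.$$

We claim that the $\beta_{j,k}$ are independent standard Brownian motions, jointly independent of $\mathcal G_{t_{j_0-N}}$. The process $\beta_{j,k}$ uses group $k$ on two intervals of length $2R^k$, starting at $\bar t_{j,k}$ and $\bar t_{j,k}+\rho$. For fixed $k$ these intervals are all disjoint, because $\bar t_{j+1,k}\ge\bar t_{j,k}+\Lambda$.

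Consequently, any finite linear combination of values of the $\beta_{j,k}$ is a stochastic integral against the $\mathcal G$-Brownian motion $(B^i(t+d_i)-B^i(d_i))_i$, where $i$ ranges over groups $0,\dots,K$. Its integrand is predictable and vanishes before $t_{j_0-N}$. Its total quadratic variation is deterministic and equals the variance for independent Brownian motions. The exponential martingale then gives the required conditional Gaussian law, proving the claim.

Now put $\nu=\lfloor j_0\Lambda+y_{j_0-N}\rfloor$, which is $\mathcal G_{t_{j_0-N}}$-measurable. The shifted phase $(t_{j_0+j}-\nu-j\Lambda)_{-N\le j\le N}$ belongs to the deterministic set
$$\mathcal Y=\{y:y_{-N}\in[0,1],\ y_j-y_{j-1}\in[0,1]\}.$$
Up to the centered terms $Z_k(\bar t_{j,k})$, the frame's reward per round is the value at this phase of

$$X_\nu(y)=\frac1N\sum_{j=1}^N\Big[Z_{K+1}(\nu+j\Lambda+y_j)+\sum_{k=0}^K\sqrt{2Q_k}\;\beta_{j_0+j,k}(y_j-y_{\pi_k(j)})\Big].$$

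Write $p(y)=(y_N-y_0)/N$. For a constant $g\ge0$ to be chosen and each deterministic integer $n\ge0$, let
$$\Psi(n)=\mathbb E\Big[\sup_{y\in\mathcal Y}\big(X_n(y)-g\varphi(p(y))\big)\ \Big|\ \text{group }K+1\Big].$$
By the claim, the frame's expected reward per round is at most $\mathbb E\Psi(\nu)+g\,\mathbb E\varphi(p(y))$, where $y$ is its actual phase.

**Step 3: Choice of the starting point.** All $\Psi(n)$ have the same law. Call their mean $\psi$. The $N$ upload intervals of any $y$ are disjoint, so concentration gives $\Psi(n)$ the variance proxy $Q_{K+1}\rho/N=O(Q_{K+1})$.

Take the $T$ frames that follow the first one. Their integers $\nu$ are distinct and lie in a deterministic set of size at most $3TN(\Lambda+1)$. For $s>0$, Jensen's inequality and summation over this set give
$$\exp\Big(\frac sT\,\mathbb E\sum_{\text{frames}}(\Psi(\nu)-\psi)\Big)\le3N(\Lambda+1)\,\mathbb Ee^{s(\Psi(0)-\psi)}.$$
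Optimizing $s$ bounds the average excess by $O(\sqrt{(K+2)Q_{K+1}})$, which is $O(\sqrt\Theta)$ by (8).

The first frame and a final incomplete frame contribute $o(J)$ to the total reward, since $\mathbb E\sup_{t\le J(\Lambda+1)}|Z(t)|=o(J)$. By concavity and continuity of $\varphi$,

$$\bar Z_J\le g\,\varphi(\mathbb Ey_J/J)+\psi+O(\sqrt\Theta)+o(1).\tag{9}$$

**Step 4: Separating the scales.** To bound $\psi$, subtract the centered terms $Z_{K+1}(j\Lambda)$ in the definition of $X_0$, and call the resulting process $X$. Since $0\le y_j\le3N$, group $K+1$ now also contributes independent Brownian motions, evaluated at $y_j$.

Let $h_k$ be the linear interpolant of $y$ on multiples of $R^k$. On a $k$-block $I$ with $k\ge1$, write
$$(h_{k-1}-h_k)(j)=|I|\,v_I\big((j-j_I)/|I|\big).$$
Then $(p_I,v_I)$ is feasible. On a $k$-block $I$, the argument of the group-$k$ Brownian motion is

$$|I|\,o_I+(j-j_I)\,p_I+\sum_{l=1}^{k}(h_{l-1}-h_l)(j),\tag{10}$$

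where $o_I=(y_{j_I}-y_{j_I-|I|})/|I|\in[0,1]$. For group $K+1$, the same formula holds with $I$ the frame, $o_I=y_0/N\in[0,2]$, and the sum ending at $K$.

Take independent copies $W_I$ of $W_R$ and independent Brownian motions $\beta'_{k,I},\beta''_{k,I}$. Set

$$Y(y)=\sum_{k=1}^Kr_k\sum_{k\text{-blocks }I}\frac{|I|}N\,W_I(v_I),$$
$$Y'(y)=\sum_{k=0}^{K+1}\sqrt{Q_k}\sum_I\frac{|I|}N\big(\beta'_{k,I}(o_I)+\beta''_{k,I}(p_I)\big),$$

where the last sum runs over the blocks used for group $k$ in (10).

The variance of a Brownian increment is the absolute difference of its arguments. Apply the triangle inequality to the difference of (10) for two paths, sum over $j$, and use (2). A level-$l$ term occurs only in groups $k\ge l$, whose shares add up to $r_l^2$. Hence the increment variances of $X$ are at most those of $\sqrt2\,(Y+Y')$. By Sudakov–Fernique and (8),

$$\psi\le\mathbb E\sup_y\big(\sqrt2\,Y(y)-g\varphi(p(y))\big)+O(\sqrt\Theta).\tag{11}$$

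**Step 5: Sharing the window.** Define
$$\tau_k=\tau_0+\sum_{l=1}^kr_l^{4/3},\qquad\eta_k^2=\frac{2r_k^{4/3}}{\tau_{k-1}},\qquad\lambda_k=r_k\sqrt{\eta_k}=2^{1/4}r_k^{4/3}\tau_{k-1}^{-1/4}.$$
Let $G_0=2^{1/4}\bar b\,\tau_0^{3/4}$ and $G_k=G_{k-1}+\frac34\bar b\lambda_k$. Concavity of $\tau^{3/4}$ and $\tau_k/\tau_{k-1}\le1+\delta$ give

$$2^{1/4}\bar b\,\tau_k^{3/4}\le G_k\le(1+\delta)\,2^{1/4}\bar b\,\tau_k^{3/4}.$$

It follows that $G_{k-1}\eta_k^2\ge2\bar b\lambda_k$ and $\sum_k\lambda_k\le3\tau_K^{3/4}$. The choice of $\tau_0$ gives $\eta_k\le\delta^3/\sqrt R$.

Let $A_k$ be the average of $\varphi(p_I)$ over the $k$-blocks. Then $A_k-A_{k-1}$ is the average of $\Delta(p_I,v_I)$. Telescoping $G_kA_k$ and dropping $G_0A_0\ge0$ gives

$$Y(y)-G_K\varphi(p(y))\le\sum_{k=1}^K\sum_I\frac{|I|}N\Big[r_kW_I(v_I)-G_{k-1}\Delta(p_I,v_I)-\tfrac34\bar b\lambda_k\varphi(p_I)\Big].$$

Maximize each bracket separately. By Lemma 4.5, its expected supremum is at most $\lambda_k(3\delta\bar b+C_\delta)$. If $r_k=0$, the bracket is nonpositive and the same bound holds. Taking $g=\sqrt2\,G_K$ in (9) and (11), we obtain

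$$\bar Z_J\le\Big[(1+\delta)2^{3/4}\bar b\,\varphi(\mathbb Ey_J/J)+13\delta\bar b+5C_\delta\Big]\tau_K^{3/4}+O(\sqrt\Theta)+o(1).$$

By (7), $\tau_K^{3/4}\le F/(\ln R)^{3/4}+O(1)$ and $\sqrt\Theta=O(1+F^{2/3})$. Choose $\delta$ small and then $R$ large, using (3). The term $O(F^{2/3})$ is at most $\varepsilon F/2+C$. This proves Proposition 4.2(a). ∎

## 5 Forecast Scenarios

Fix $\theta>0$ and $p\in(0,1)$. All savings below are optimal values in the limit of Theorem 4.1.

### 5.1 Perfect Forecasts

If the link is known exactly $n\ge1$ upload durations ahead, then $F=(\ln\min\{n,m/w\})^{3/4}$. As this minimum grows, the saving is

$$(\kappa+o(1))\,\sigma\sqrt{w\,p(1-p)}\,\big(\ln\min\{n,m/w\}\big)^{3/4}.\tag{12}$$

Tables 2 and 4 of [1] correspond to $n\approx1$. With a bounded horizon, every policy saves $O(\sigma\sqrt w)$, including every tuning of the trigger in [1]. Longer forecasts give the unbounded factor in (12). The case $n=\infty$ shows that knowing the entire future adds nothing at leading order beyond $m/w$ upload durations.

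### 5.2 Errors That Grow up to the Horizon

In the noisy experiments of [1], the forecast error grows with the lead until it is comparable to the link's own variability. Consider an analogous profile with $r(u)^2\ge1/(1+u/n)$ for $u\le n$, and $r(u)=0$ afterwards. Then $1-r(u)^{4/3}\le u/n$ for $u\le n$. The integral in (1) therefore loses at most 1, and (12) still holds with the same constant.

### 5.3 Slowly Decaying Forecast Quality

Suppose that $r(u)$ is within constant factors of $(1+\ln u)^{-\gamma}$ on $[1,\rho]$, where $\gamma\ge0$. A Poisson link realizes such a profile if each token is split into independent Poisson parts, announced at leads $0,1,2,4,\dots$. As $\rho\to\infty$, Theorem 4.1 gives:

| Decay exponent | Optimal saving divided by $\sigma\sqrt w$ |
|---|---|
| $\gamma<3/4$ | of order $(\ln\rho)^{3/4-\gamma}$ |
| $\gamma=3/4$ | of order $(\ln\ln\rho)^{3/4}$ |
| $\gamma>3/4$ | bounded |

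In particular, if the correlation decays like a fixed negative power of the lead, the saving stays $O(\sigma\sqrt w)$ for every horizon.

## 6 Conclusion

For i.i.d. links in the diffusion limit, the transmission time that a flexible training window can save is determined, to leading order in $F$, by the norm (1) and the load $p$. The optimal policy makes coarse timing decisions from early forecasts and refines them as better forecasts arrive.

The result concerns transmission time and makes no claim about learning accuracy. It is informative when the window is narrow compared with an upload. The experiments in [1] have $m/w$ of order one, where the additive constant in Theorem 4.1 prevents a numerical comparison. Finite-size bounds and links with temporal correlation remain open.

## Appendix A: Proofs of the Single-Scale Estimates

### A.1 Proof of Lemma 4.3

Put $x=1+(1-p)z$ and $y=1-pz$. Then $\varphi(p+v')=\varphi(p)\sqrt{xy}$, $x-y=z$ and $\int(x+y)/2=1$. Hence

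$$\Delta(p,v)=\varphi(p)\int_0^1\frac{z^2}{2(\sqrt x+\sqrt y)^2}.$$

We always have $(\sqrt x+\sqrt y)^2\le2(x+y)\le4+2|z|$. If $|z|\le\delta$, we also have $(\sqrt x+\sqrt y)^2\ge4(1-\delta)$. ∎

### A.2 Proof of Lemma 4.4

The set $\{D\le1\}$ is a Euclidean ball of dimension $R-1$. Let $V$ be an $R^{-2}$-net of it in the norm $D^{1/2}$, of size at most $(3R^2)^{R-1}$. Rounding to $V$ moves each argument in $W_R$ by at most $R^{-2}$ within $[-1,1]$. By the Brownian modulus of continuity, the expected maximal change in $W_R$ is $O(R^{-1/2}\sqrt{\ln R})$. Thus $\mathbb E\max_VW_R\ge b_R-O(1)$, with an absolute constant.

If $v\in\mathcal P$ has slopes $v_1',\dots,v_R'$, then $\|v\|_R\le\|v\|_\ell+R^{-2}\sum_i|v_i'|$. Applying this to differences and using Sudakov–Fernique gives
$$\mathbb E\max_VW_R\le\mathbb E\max_VW_\ell+\mathbb E\sup_{D(v)\le1}\frac1R\sum_i\beta_i(v_i').$$
The last term is at most $1+\mathbb E\sup_s(\beta_1(s)-s^2)$, which is an absolute constant. ∎

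### A.3 Proof of Lemma 4.5

If $p\in\{0,1\}$, then $v=0$ and the bracket vanishes. Otherwise write $v=\eta\tilde v$, $\chi=D(\tilde v)^{1/4}$ and $\varphi=\varphi(p)\le1/2$. The process $\tilde W(\tilde v)=\eta^{-1/2}W_R(\eta\tilde v)$ has the law of $W_R$. By Lemma 4.3 and $\eta|\tilde v'|\le\delta^3\chi^2$, the bracket is at most $\tilde W(\tilde v)-\bar b\,c$, where

$$c=\frac{\chi^4}{4\varphi^3+2\varphi\delta^3\chi^2}+\frac{3\varphi}4.$$

If $\chi\ge1$, the denominator is at most $\chi^2$, so $c\ge\chi^2$. If $\chi\le1$, put $f=\max\{\varphi,\delta\}$. The arithmetic–geometric mean inequality gives
$$c\ge\frac1{1+\delta}\Big(\frac{\chi^4}{4f^3}+\frac{3f}4\Big)-\delta\ge\chi-2\delta.$$
In both cases, $\bar b\,c\ge b_R\chi+\chi^2-2\delta\bar b$.

For $n\ge1$, write $\sup_{\chi\le n\delta}\tilde W=n\delta(b_R+\zeta_n)$. By scaling and concentration, $\zeta_n$ is centered and sub-Gaussian with variance proxy 1. On $(n-1)\delta\le\chi\le n\delta$, the bracket is therefore at most
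$$3\delta\bar b+n\delta\zeta_n-(n-1)^2\delta^2.$$
The series $\sum_n\mathbb E(n\delta\zeta_n-(n-1)^2\delta^2)_+$ is bounded by a constant depending only on $\delta$. ∎

## Appendix B: From the Brownian Model to the Link

In this appendix, implicit constants may depend on all fixed parameters, but not on $w$, $J$ or the policy.

### B.1 Causal Coupling

Call the slots $nw+1,\dots,(n+1)w$ *cell $n$*, and identify it with the time interval $[n,n+1]$. Fix $i$ and condition on all signals with index below $i$. The updates $\hat c_t^i-\hat c_t^{i-1}$ are then independent and centered. By the strong law, their conditional variances almost surely average to $\sigma^2q_i$, and their conditional fourth moments have bounded averages.

The invariance principle for independent summands under Lindeberg's condition [18] therefore applies. The conditional law of their partial sums on cell 0, divided by $\sigma\sqrt w$, converges almost surely to that of $\sqrt{q_i}$ times a Brownian motion. Couple the two laws optimally for the uniform distance truncated at 1. This coupling can be chosen measurably in the conditioning [19, Corollary 5.22].

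We obtain the increments of $B^i$ on the cell as a function of its signals with indices at most $i$ and a fresh uniform variable. They are independent of the signals and Brownian paths with smaller indices. Repeat this construction independently in every cell. It has three consequences.

1. The $B^i$ are independent. With $\Sigma(n)=\sum_{t\le n}(c_t-1)$, the difference $\Sigma(\lfloor wt\rfloor)/(\sigma\sqrt w)-\sum_i\sqrt{q_i}B^i(t)$ tends to zero in probability, uniformly on bounded intervals.
2. Put $d_i=u_i\rho+1$. Add the paths $B^i$ up to time $t+d_i$ to the client's information at slot $\lfloor wt\rfloor$. This is an admissible filtration $\mathcal G_t$, because the remaining increments of $B^i$ lie in cells where no signal of index $i$ or higher has arrived.
3. For $w\ge2$ and $u_i\rho>2$, the client can itself generate $B^i$ up to time $t+u_i\rho-2$ by slot $\lfloor wt\rfloor$.

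### B.2 Upload Durations

We claim that

$$\mathbb E\max_{0\le s<w}\Big|\frac{m-U(s)}{\sigma\sqrt w}-Z(s/w)\Big|\longrightarrow0.\tag{13}$$

If $\max_s|U(s)-m|>x\ge2$, then $\max_{n\le w+m+x}|\Sigma(n)|\ge(x-1)/2$. By Doob's inequality for fourth moments, this event has probability $O((w+x)^2/x^4)$. For $x=y\sqrt w$ with $y\ge2$, the bound is $O(y^{-2})$. Thus the variables in (13) are uniformly integrable, and $U(s)/w\to\rho$ in probability, uniformly in $s$.

Next, $m-U(s)$ differs from $\Sigma(s+U(s))-\Sigma(s)$ by at most $c_{s+U(s)}$. The largest of $O(w)$ tokens is $o(\sqrt w)$ in probability. Property 1 now gives convergence in probability, which proves (13). In particular, $\bar U=m+o(\sqrt w)$.

These estimates also hold on average at times chosen by a policy. Let $\Phi_n\ge0$ be a fixed function of the data in cells $n,n+1,\dots$. Then

$$\frac1J\,\mathbb E\sum_{j\le J}\Phi_{\lfloor s_j/w\rfloor}=O(\mathbb E\Phi_0).\tag{14}$$

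To see this, note that $s+U(s)$ is nondecreasing. Hence $s_J<\hat f_J$, where $\hat f_J$ is the finishing time when every training period has length $a+w$. The event $\{nw<\hat f_J\}$ is independent of $\Phi_n$, each cell contains $O(1)$ starts, and $\mathbb E\hat f_J=J(a+w+\bar U)=O(Jw)$. Summing over cells gives (14). The same bound holds for $\Phi_{\lfloor t_j\rfloor}$ along a Brownian schedule, because $t_J=O(J)$ deterministically.

### B.3 Tracking

Let $z_j^*$ be a target sequence, and let $z_0=z_0^*$. Let $z_j$ be the point nearest to $z_j^*$ in $[z_{j-1}+l_j,\,z_{j-1}+l_j']$. Suppose that
$$z_j^*-z_{j-1}^*\in[\,l_j+\mu-e_j,\ l_j'-\mu+e_j\,],\qquad\mu>0,\ e_j\ge0.$$
Then $|z_j-z_j^*|\le(|z_{j-1}-z_{j-1}^*|+e_j-\mu)_+$. Summation gives

$$|z_J-z_J^*|+\mu\cdot\#\{j\le J:z_j\ne z_j^*\}\le\sum_{j\le J}e_j.\tag{15}$$

If the target and the two endpoints are stopping times, then so is $z_j$.

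### B.4 Proof of Theorem 4.1

Put $L=(1+\theta)\rho$ and fix a small $\mu>0$.

For (a), take any policy and use the filtration of property 2. Let a Brownian schedule with increments in $[L-\mu,L+1+\mu]$ track $s_j/w$, with $s_0=0$.

For (b), a fixed training length suffices when $p\in\{0,1\}$. Otherwise take $\mu<\min\{p,1-p\}$. Use the schedule of Proposition 4.2(b), rescaled to have increments in $[L+\mu,L+1-\mu]$, mean increment $L+p$ and leads $(u_i\rho-2)_+$. By property 3, the client can compute this schedule. Let $s_j/w$ track $\lceil wt_j\rceil/w$ within the client's actual window.

In both directions, (15) applies with $e_1=O(1)$ and $e_j=(|U(s_{j-1})-m|+2)/w$ for $j\ge2$. By (13) and (14), the mean of the $e_j$ vanishes as $J\to\infty$ and then $w\to\infty$. Thus the expected fraction of rounds that miss their target vanishes, and the two sequences have the same limiting mean increment. In particular, the family constructed in (b) has load $p$.

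By (13) and (14), $S_J/(\sigma\sqrt w)$ differs by a vanishing amount from the mean of $Z(s_j/w)$. On rounds that meet their target, replacing $s_j/w$ by $t_j$ has vanishing mean cost, by (14) and the continuity of $Z$. On the remaining rounds, the cost vanishes by Cauchy–Schwarz and (14) with $\Phi_n=\sup_{[n,n+1]}Z^2$. Therefore

$$\lim_{w\to\infty}\limsup_{J\to\infty}\Big|\frac{S_J}{\sigma\sqrt w}-\bar Z_J\Big|=0.$$

Finally, dividing time by $1\pm2\mu$ restores a window of width one. For small $\mu$, the parameter conditions of Section 4.2 hold. This rescaling and the shifts of the leads by at most 2 change the integral in (1) by at most an absolute constant, because $r$ is monotone, $r\le1$ and $\rho\ge2$. The same is then true of $F$.

The reward changes by the factor $\sqrt{1\pm2\mu}$, and the rescaled load tends to $p$ as $\mu\to0$. Choose $\mu$ so small that these two effects change the bounds by at most 1. Proposition 4.2 now gives both parts of Theorem 4.1, with a constant depending only on $\theta$ and $\varepsilon$. ∎
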